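# A Multi-Shift Krylov Method for Solvable Absolute Value Equations Associated with a Fixed Number of Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified spectral conjugate gradient method of Gao et al. solves the equation $Ax-|x|=b$ associated with second-order cones when a solution exists and $A-I$ is positive semi-definite. We give a Krylov method that uses only products with $A$ and $A^\top$ and needs no assumption on $A\in\mathbb R^{n\times n}$. The number $r$ of cones is fixed, and arithmetic is exact. On every solvable equation, the randomized version reaches relative residual $\varepsilon$ with probability at least $1-\beta$ after $O((\varepsilon^{-1}\log\frac{n}{\varepsilon\beta})^{2r})$ products. If a certain condition number $\kappa$ of a solution is finite, as it is for almost every $A$, the deterministic version needs $O((\kappa\log\frac3\varepsilon)^{r+1})$ products. For large $\kappa$, and $\varepsilon$ below a fixed negative power of $\kappa$, this is the optimal dimension-independent order for deterministic methods.

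**Keywords:** absolute value equation; second-order cone; Krylov subspace; convergence analysis; matrix–vector complexity

## 1. Introduction

This paper concerns the absolute value equations associated with second-order cones (SOCAVEs)

$$F(x):=Ax-|x|-b=0, \tag{1}$$

with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The underlying cone is $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, where $n_1+\cdots+n_r=n$ and

$$\mathcal K^{m}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:\|x_2\|\le x_1\}.$$

On each block, $|x|=\sqrt{x\circ x}$ for the Jordan product $x\circ y=(\langle x,y\rangle,\ y_1x_2+x_1y_2)$. The case $r=n$ is the ordinary absolute value equation (AVE), which is NP-hard [2]. We consider a fixed $r$ and a large $n$. Throughout, $n>r$ and $b\ne0$.

Methods for SOCAVEs include the generalized Newton method [3], the smoothing Newton method [4] and an SOR-like method [5], all of which solve linear systems of order $n$. Gao et al. [1] avoided such systems with their modified spectral conjugate gradient (MSCG) method. Their Theorem 1 gives $\liminf\|F(x_k)\|=0$ when $A-I$ is positive semi-definite; its proof also uses the existence of a solution. Their Theorem 2 gives convergence to the unique solution when $A$ is symmetric and $A-I$ is positive definite. Neither gives a rate.

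Related global results also restrict the matrix. The inverse-free dynamical system of [6] assumes $\|A^{-1}\|\le1$. For AVEs, ref. [7] recently proved an $O(k^{-1/2})$ best-iterate residual bound under monotonicity, and a linear rate under strong monotonicity. For linear complementarity problems over one second-order cone, ref. [8] treats the globally uniquely solvable case, and ref. [9] develops a Krylov method. When the entries of $A$ are available, the algebraic algorithm of [10] applies to (1) with $n^{O(r)}$ operations. We know of no earlier method that handles an arbitrary $A$ with a number of matrix–vector products that is polylogarithmic in $n$.

We remove the hypotheses on $A$ from the main theorem of [1] by changing the method: the line search and the projection are replaced by residual minimization over a sum of conjugate gradient spaces. The contributions are as follows, with $r$ fixed and exact arithmetic.

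(i) For every solvable equation (1), the randomized version satisfies $F(x_k)\to0$ almost surely. The number of products is polynomial in $\log n$ and in the inverse accuracy (Theorem 1).

(ii) If a solution has a finite condition number $\kappa$ (Definition 1), the residual decays geometrically in $k$, and $O((\kappa\log\frac3\varepsilon)^{r+1})$ products suffice without randomization (Theorem 2). This covers all solvable equations for almost every $A$, and for every $A$ that makes (1) uniquely solvable for all $b$ (Corollary 1).

(iii) For large $\kappa$ and $\varepsilon\le\kappa^{-C}$, no deterministic method has a better dimension-independent order than that in (ii) (Theorem 3). Randomization cannot be dropped from (i) (Example 1).

Several ingredients come from earlier work. The reduction to shifted linear systems appears in [8,9] and in the Lanczos method for trust-region problems [11], whose hard case was treated with a random vector in [12]. Krylov spaces depending on several parameters are used in model reduction [13]. Studying quadratic systems through the eigenspaces of linear combinations of the forms is an idea of Agrachev; see [14]. The adversary technique is that of Nemirovsky [15]. For linear systems, the optimal number of products has order $\kappa\log(1/\varepsilon)$, even with randomization [16].

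Section 2 collects the preliminaries, and Section 3 states the method. Section 4 proves convergence. Section 5 constructs the examples behind (iii), and Section 6 concludes.

## 2. Preliminaries

A *product* means a multiplication of a vector by $A$ or $A^\top$. Constants denoted by $C,C_1,C_2$, and those in $O(\cdot)$, depend only on $r$. The value of $C$ may change between occurrences. Put $L=1+\|A\|$. The *relative residual* of $x$ with respect to a solution $x^*$ is $\|F(x)\|/(L\|x^*\|)$.

**Lemma 1** ([17]). *For all $x,y$, we have $\||x|-|y|\|\le\|x-y\|$.*

Thus $F$ is $L$-Lipschitz, and $\|b\|\le L\|x^*\|$ for each solution $x^*$.

Let the columns of $E\in\mathbb R^{n\times r}$ be the first coordinate vectors of the $r$ blocks, and let $\mathcal U=\ker E^\top$. Write $x=E\xi+u$ with $u\in\mathcal U$, and let $u_i$ be the $i$th block of $u$. Define

$$\rho_i(x)=\max\{|\xi_i|,\|u_i\|\},\qquad s_i(x)=\xi_i/\rho_i(x)\in[-1,1],$$

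with $s_i(x)=0$ if $\rho_i(x)=0$. For $s\in\mathbb R^r$, let

$$S(s)=\operatorname{diag}(s_1I_{n_1},\dots,s_rI_{n_r}),\qquad M(s)=(A-S(s))|_{\mathcal U}:\mathcal U\to\mathbb R^n .$$

Then $\|M(s)\|\le L$ for $s\in[-1,1]^r$. Finally, set $B=[\,b,\ E,\ AE\,]$.

**Proposition 1.** *With $\rho=\rho(x)$ and $s=s(x)$,*

$$|x|=E\rho+S(s)u,\qquad F(x)=M(s)u-c,\qquad c=b+E\rho-AE\xi\in\operatorname{range}B. \tag{2}$$

*The quantities $\rho,s,c$ depend on $x$ only through $\xi$ and $\|u_1\|,\dots,\|u_r\|$.*

**Proof.** The spectral values of block $i$ are $\lambda_\pm=\xi_i\pm\|u_i\|$. Its absolute value has first entry $(|\lambda_+|+|\lambda_-|)/2=\rho_i$. The remaining part is $(|\lambda_+|-|\lambda_-|)u_i/(2\|u_i\|)=s_iu_i$ if $u_i\neq0$, and is zero otherwise. The rest follows by substitution. □

**Definition 1.** *The condition number of a solution $x^*$ is*

$$\kappa(x^*)=L\Big/\min_{u\in\mathcal U,\ \|u\|=1}\|M(s(x^*))u\|\in[1,\infty].$$

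**Definition 2.** *The matrix $A$ is nondegenerate if $M(s)$ is injective for all $s\in[-1,1]^r$, and $Ax=|x|$ only for $x=0$.*

We use standard facts on the dimension of semialgebraic sets [18].

**Proposition 2.** *The degenerate matrices form a closed set of Lebesgue measure zero. If $x\mapsto Ax-|x|$ is injective, then $A$ is nondegenerate. This holds in particular if $\sigma_{\min}(A)>1$, and hence if $A-I$ is positive definite.*

**Proof.** Consider the triples $(A,s,u)$ with $s\in[-1,1]^r$, $u\in\mathcal U$, $\|u\|=1$ and $Au=S(s)u$. They form a semialgebraic set of dimension $r+(n-r-1)+(n^2-n)=n^2-1$. The pairs $(A,x)$ with $\|x\|=1$ and $Ax=|x|$ also form one of dimension $n^2-1$. Both sets therefore project onto null sets of matrices. The projections are closed because $s,u,x$ range over compact sets.

Suppose that $M(s)u=0$ with $u\ne0$ and $s\in[-1,1]^r$, and put $\xi_i=s_i\|u_i\|$. By (2), $F(E\xi+u)=F(E\xi-u)$. Likewise, $Ax=|x|$ implies $F(x)=F(0)$. So injectivity implies nondegeneracy. Finally, Lemma 1 gives

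$$\|F(x)-F(y)\|\ge(\sigma_{\min}(A)-1)\|x-y\|, \tag{3}$$

which proves the last assertion. □

## 3. The Algorithm

If $s(x^*)$ and the corresponding $c$ were known, one could apply conjugate gradients to the normal equations of $M(s(x^*))u=c$. Since they are unknown, we build the Krylov spaces for all shifts together. Define on $\mathcal U$

$$H(s,t)=M(s)^\top M(s)+S(t),\qquad s,t\in\mathbb R^r.$$

Let $G$ be a matrix with $r+1$ columns in $\mathcal U$. Taking spans of columns, set

$$\mathcal V_k=\operatorname{span}\{H(s,0)^jM(s)^\top B:\ 0\le j<k,\ s\in\mathbb R^r\},$$

$$\mathcal W_\ell=\operatorname{span}\{H(s,t)^j[M(s)^\top B,\ G]:\ 0\le j\le\ell,\ s,t\in\mathbb R^r\},$$

$$\mathcal X_k=\operatorname{range}E+\mathcal V_k+\mathcal W_{\ell_k},\qquad \ell_k=\lfloor k^{(r+1)/(2r)}\rfloor\le k.$$

The space $\mathcal W_\ell$ serves the case in which $M(s(x^*))$ has a kernel, so that the linear system does not determine the norms $\|u_i\|$.

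**Algorithm 1** (Multi-Shift Krylov Method).

**Step 0.** Choose the columns of $G$ as independent standard Gaussian vectors in $\mathcal U$ (randomized version), or take $G=0$ (deterministic version). Choose $tol>0$ and set $k=1$.

**Step 1.** Extend the current orthonormal basis to one of $\mathcal X_k$, and multiply the new basis vectors by $A$.

**Step 2.** Find $x_k\in\mathcal X_k$ such that

$$\|F(x_k)\|\le\inf_{x\in\mathcal X_k}\|F(x)\|+e^{-2k}\|b\|. \tag{4}$$

**Step 3.** Stop if $\|F(x_k)\|\le tol$. Otherwise increase $k$ by one and return to Step 1.

The analysis concerns the infinite sequence obtained without the stopping test.

**Lemma 2.** *The first $k$ iterations need $O(k^{r+1})$ products in total, and $\dim\mathcal X_k=O(k^{r+1})$.*

**Proof.** The values of a vector polynomial and its coefficients span the same space. The polynomial $H(s,0)^jM(s)^\top B$ has degree at most $2j+1$ in $r$ variables, so it has $O((j+1)^r)$ coefficient vectors. Multiplication by $M(s)$ or $M(s)^\top$ costs one product per coefficient vector. Hence $\mathcal V_k$ has $O(k^{r+1})$ generators, obtained with $O(k^{r+1})$ products.

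Adding a common number to all $t_i$ changes $H(s,t)$ by a multiple of the identity, which preserves its Krylov spaces. We may therefore put $t_r=0$ in $\mathcal W_\ell$. The same count with $2r-1$ variables gives $O(\ell_k^{2r})=O(k^{r+1})$. Step 2 needs no further products, because $A$ is known on $\mathcal X_k$. □

**Remark 1.** Step 2 is a nonconvex problem, but its size is bounded independently of $n$. By (2) and $\||x|\|=\|x\|$,

$$\|F(x)\|^2=\|Ax-b\|^2+\|x\|^2-2\langle Ax-b,\ E\rho+S(s)u\rangle .$$

Here $\rho$ and $s$ can be treated as variables subject to

$$\xi_i=s_i\rho_i,\quad \rho_i\ge0,\quad s_i^2\le1,\quad \|u_i\|^2\le\rho_i^2,\quad (1-s_i^2)(\rho_i^2-\|u_i\|^2)=0.$$

After adding squared slack variables and summing squares, a test of the form $\|F(x)\|\le\eta$, $x\in\mathcal X_k$, becomes one equation of bounded degree in $O(r)$ quadratic functions. By [10], if $p$ has degree $d$ and $Q:\mathbb R^m\to\mathbb R^j$ is quadratic, then algebraic representations of points meeting every component of $\{p\circ Q=0\}$ can be computed in $(dm)^{O(j)}$ arithmetic operations. Bisection on $\eta\in[0,\|b\|]$ achieves (4) with $O(k)$ such tests. Once the Gram matrices are formed, each test has cost polynomial in $k$ for fixed $r$.

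**Remark 2.** The residual bounds below remain valid if $\mathcal X_k$ is enlarged. For example, one may add the first $k^{r+1}$ points at which MSCG evaluates $F$. Lemma 2 still holds, and the residual is then no larger than at any of these points, up to the tolerance in (4).

If $r=1$ and $A$ is symmetric, then $\mathcal X_k\subseteq\operatorname{span}\{A^j[b,E,G]:j\le2k+2\}$, because projection onto $\mathcal U$ only subtracts a multiple of $E$. This larger space costs only $O(k)$ products. With it, the exponents $2r$ and $r+1$ in Theorems 1 and 2 both become $1$.

## 4. Convergence Analysis

We begin with two lemmas on symmetric matrices. Write $\lambda_1(H)\le\lambda_2(H)\le\cdots$ for the eigenvalues of $H$, and $H_V$ for its compression to a subspace $V$. The first lemma is a gap-free block Krylov estimate of a known type (compare [19]).

**Lemma 3.** *Let $H$ be symmetric with spectrum in $[-2,4]$, and let the columns of $P$ be orthonormal eigenvectors for $\lambda_1(H),\dots,\lambda_p(H)$. Let $\Gamma$ have $p$ columns, with $P^\top\Gamma$ invertible, and put $\chi=\|\Gamma\|\,\|(P^\top\Gamma)^{-1}\|$. Suppose that $0<\delta\le1$ and*

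$$\big(1+\sqrt{\delta/3}\big)^\ell\ge7\chi/\sqrt\delta .$$

*If $V$ contains the columns of $\Gamma,H\Gamma,\dots,H^\ell\Gamma$, then $\lambda_j(H_V)\le\lambda_j(H)+\delta$ for $j\le p$.*

**Proof.** Fix $j$, put $\theta=\lambda_j(H)+\delta/2$, and let $f(\lambda)=T_\ell(1+(\theta-\lambda)/3)$, where $T_\ell$ is the Chebyshev polynomial. At eigenvalues $\lambda\ge\theta$ we have $|f(\lambda)|\le1$. For $\lambda\le\lambda_j(H)$ we have

$$f(\lambda)\ge\tfrac12\big(1+\sqrt{\delta/3}\big)^\ell\ge\chi\sqrt{12/\delta}.$$

For $\alpha\in\mathbb R^j\times\{0\}\subseteq\mathbb R^p$, set $y=\Gamma(P^\top\Gamma)^{-1}\alpha$ and $z=f(H)y\in V$. Then $P^\top y=\alpha$ and $\|y\|\le\chi\|\alpha\|$. Hence $\|z\|^2\ge12\chi^2\|\alpha\|^2/\delta$, and

$$z^\top(H-\theta I)z\le6\|y\|^2\le\tfrac\delta2\|z\|^2 .$$

These vectors $z$ form a $j$-dimensional subspace, so the Courant–Fischer theorem applies. □

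The next lemma turns approximations of $r+1$ eigenvalues into a continuous choice of vectors. It does not require $z^*$ to be close to $V$.

**Lemma 4.** *Let $H(t)$ be a symmetric matrix depending affinely on $t\in[-1,1]^r$, and let $z^*$ be a unit vector with $z^{*\top}H(t)z^*=0$ for all $t$. Let $\dim V\ge r+1$ and $\eta>0$, and assume that*

$$\lambda_j(H(t)_V)\le\lambda_j(H(t))+\eta\qquad\text{for all }t\text{ and all }j\le r+1.$$

*Then there is a continuous family of unit vectors $z(t)\in V$ with $z(t)^\top H(t)z(t)\le(r+2)\eta$.*

**Proof.** Let $\Phi(t)$ be the positive part of the operator $(r+2)\eta I-H(t)_V$. It is continuous and semialgebraic in $t$. It suffices to find $y\in V$ with $\Phi(t)y\ne0$ for every $t$, since $z(t)=\Phi(t)y/\|\Phi(t)y\|$ then has the required properties.

Let $y^*$ be the orthogonal projection of $z^*$ onto $V$, and let $\mathcal T$ be the compact set where $\operatorname{rank}\Phi(t)\le r$. We claim that $\Phi(t)y^*\ne0$ on $\mathcal T$. Suppose that this fails at some $t$, and let $j=\operatorname{rank}\Phi(t)$. Write $\theta_i=\lambda_i(H(t)_V)$, so that $\theta_{j+1}\ge(r+2)\eta$. The first $j$ eigenvectors of $H(t)_V$, together with $z^*$, are then orthonormal. Ky Fan's minimum principle gives

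$$\sum_{i=1}^{j+1}\lambda_i(H(t))\le\sum_{i=1}^{j}\theta_i\le\sum_{i=1}^{j+1}\theta_i-(r+2)\eta\le\sum_{i=1}^{j+1}\lambda_i(H(t))-\eta,$$

a contradiction. By compactness, $\Phi(t)y\ne0$ on $\mathcal T$ for all $y$ in a neighborhood of $y^*$ in $V$.

For $t\notin\mathcal T$, the kernel of $\Phi(t)$ has codimension at least $r+1$. The semialgebraic set $\{(t,y):t\notin\mathcal T,\ \Phi(t)y=0\}$ thus has dimension at most $\dim V-1$. Its projection onto $V$ has empty interior, so some $y$ in the above neighborhood avoids it. □

**Theorem 1.** *Let $A$ be arbitrary, let (1) have a solution $x^*$, and let $\varepsilon,\beta\in(0,1)$. With probability at least $1-\beta$, the randomized version of Algorithm 1 satisfies*

$$\|F(x_k)\|\le\varepsilon L\|x^*\|\qquad\text{for all }k\text{ with }\ \ell_k\ge\frac C\varepsilon\log\frac n{\varepsilon\beta}. \tag{5}$$

*The first such iterate costs $O((\varepsilon^{-1}\log\frac{n}{\varepsilon\beta})^{2r})$ products. In particular, $F(x_k)\to0$ almost surely.*

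**Proof.** *(a) Homogenization.* Write $x^*=E\xi^*+u^*$, $s^*=s(x^*)$, $M=M(s^*)$ and $R=\|x^*\|$. The vector $c$ in (2) equals $Mu^*$, so $\|c\|\le LR$. Put $R_1=(R^2+\|u^*\|^2)^{1/2}\le\sqrt2R$, and define

$$z^*=(\tau^*,v^*)=(R,u^*)/R_1\in\mathbb R\times\mathcal U,\qquad a_i=\|v_i^*\|.$$

Then $\|z^*\|=1$ and $\tau^*\ge1/\sqrt2$. For $t\in[-1,1]^r$, define a symmetric operator $\widetilde H(t)$ on vectors $z=(\tau,v)$ by

$$z^\top\widetilde H(t)z=L^{-2}\|Mv-\tau c/R\|^2+\sum_{i=1}^rt_i\big(\|v_i\|^2-a_i^2\|z\|^2\big). \tag{6}$$

This form vanishes at $z^*$. The spectrum of $\widetilde H(t)$ lies in $[-2,4]$, and $\|\widetilde H(t)-\widetilde H(t')\|\le2\|t-t'\|_\infty$.

*(b) Approximation of eigenvalues.* Put $p=r+1$, $\omega=\varepsilon/18$ and $\delta=\omega^2/(5(r+2))$. We may assume $\dim\mathcal U\ge r$. Otherwise $G$ spans $\mathcal U$ almost surely, and the infimum in (4) is zero.

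For the proof only, add an independent standard Gaussian first row to $G$, and call the result $\Gamma$. The second component of $\widetilde H(t)(\tau,v)$ is $L^{-2}H(s^*,\hat t)v$ plus a multiple of $M^\top c$, where $\hat t_i=L^2(t_i-\sum_lt_la_l^2)$. Since $c\in\operatorname{range}B$, induction shows that $V=\mathbb R\times\mathcal W_\ell$ contains the columns of $\widetilde H(t)^j\Gamma$ for all $t$ and all $j\le\ell$.

Take a $\delta$-net of $[-1,1]^r$ in the maximum norm with at most $(2/\delta)^r$ points. At each net point, the matrix $P^\top\Gamma$ of Lemma 3 is a standard Gaussian $p\times p$ matrix. The norm of each row of its inverse is the reciprocal of the distance from one column to the span of the others. That distance is distributed as the modulus of a standard normal variable. Therefore, for $a>0$,

$$\Pr\{\|(P^\top\Gamma)^{-1}\|>a\}\le p^{3/2}/a,\qquad \Pr\{\|\Gamma\|>a\}\le np/a^2,$$

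where the second bound is Markov's inequality. With probability at least $1-\beta$, it follows that

$$\chi\le(2np/\beta)^{1/2}\cdot2p^{3/2}(2/\delta)^r/\beta$$

at all net points. On this event, Lemma 3 applies at all net points whenever $\ell=\ell_k$ satisfies the condition in (5) with $C$ large enough. Weyl's inequality then gives

$$\lambda_j(\widetilde H(t)_V)\le\lambda_j(\widetilde H(t))+5\delta\qquad(t\in[-1,1]^r,\ j\le r+1).$$

*(c) A fixed point.* Lemma 4 provides a continuous family of unit vectors $z(t)=(\tau(t),v(t))\in V$ on which (6) is at most $\omega^2$. Define

$$\varphi_i(t)=\frac{\|v_i(t)\|-a_i}{\|v_i(t)\|+a_i}\quad\text{if }a_i>0,\qquad \varphi_i(t)=1\quad\text{if }a_i=0.$$

The continuous map $\varphi$ sends $[-1,1]^r$ into itself, so it has a fixed point $t$ by Brouwer's theorem. For the corresponding vector $z(t)=(\tau,v)$, formula (6) yields

$$L^{-2}\|Mv-\tau c/R\|^2+\sum_{i=1}^r(\|v_i\|-a_i)^2\le\omega^2. \tag{7}$$

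*(d) The residual.* Changing the sign of $(\tau,v)$ if necessary, assume $\tau\ge0$. By (7), $|\|v\|-\|v^*\||\le\omega$, and hence

$$|\tau-\tau^*|=\frac{|\|v\|^2-\|v^*\|^2|}{\tau+\tau^*}\le3\omega .$$

Rescale the blocks of $v$ to obtain $v'\in\mathcal U$ with $\|v_i'\|=a_i$, using any direction where $v_i=0$. Then $\|v-v'\|\le\omega$. By Proposition 1, the point $x'=E\xi^*+R_1v'$ has the same $s$ and $c$ as $x^*$. Thus

$$\|F(x')\|=R_1\|Mv'-\tau^*c/R\|\le R_1L(\omega+\omega+3\omega).$$

The point $x=E\xi^*+R_1v$ lies in $\mathcal X_k$, and the Lipschitz property gives

$$\|F(x)\|\le6R_1L\omega\le9RL\omega=\varepsilon LR/2 .$$

Since $k\ge\ell_k\ge1/\varepsilon$, the tolerance in (4) is also at most $\varepsilon LR/2$. This proves (5). The product count follows from Lemma 2. Almost sure convergence follows because $\varepsilon$ and $\beta$ are arbitrary. □

**Theorem 2.** *Let (1) have a solution $x^*$ with $\kappa(x^*)\le\kappa<\infty$. For every choice of $G$,*

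$$\|F(x_k)\|\le3L\|x^*\|e^{-2k/\kappa}\qquad(k\ge1).$$

*Hence relative residual $\varepsilon\in(0,1)$ is reached with $O((\kappa\log\frac3\varepsilon)^{r+1})$ products, independently of $n$.*

**Proof.** Use the notation of part (a) above. The spectrum of $M^\top M$ lies in $[L^2/\kappa^2,L^2]$. The Chebyshev estimate for conjugate gradients provides a polynomial $f$ of degree at most $k$, with $f(0)=1$, such that on this interval

$$|f|\le\min\Big\{1,\ 2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\Big\}\le2e^{-2k/\kappa}.$$

Since $M^\top Mu^*=M^\top c$ and $c\in\operatorname{range}B$, the vector $u=u^*-f(M^\top M)u^*$ belongs to $\mathcal V_k$. Moreover,

$$\|F(E\xi^*+u)\|\le L\|u-u^*\|\le2L\|x^*\|e^{-2k/\kappa}.$$

The tolerance in (4) is at most $L\|x^*\|e^{-2k/\kappa}$, and Lemma 2 gives the count. □

**Corollary 1.** *Let $A$ be nondegenerate and let (1) be solvable. Then Theorem 2 applies to every solution, the sequence $\{x_k\}$ is bounded, and all its accumulation points solve (1). If the solution is unique, $\{x_k\}$ converges to it. If $\sigma_{\min}(A)>1$, then*

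$$\|x_k-x^*\|\le\frac{3L\|x^*\|}{\sigma_{\min}(A)-1}\exp\Big(-\frac{2k(\sigma_{\min}(A)-1)}{L}\Big).$$

**Proof.** Every solution has a finite condition number by Definition 2. Positive homogeneity gives $\|Ax-|x|\|\ge\alpha\|x\|$ for some $\alpha>0$. Thus $F(x_k)\to0$ implies boundedness, and continuity gives the statements on limits. The last estimate follows from (3) and $\|M(s)u\|\ge(\sigma_{\min}(A)-1)\|u\|$. □

**Remark 3.** The comparison points in the proofs of Theorems 1 and 2 have norm at most $2\|x^*\|$. If a bound $\bar R\ge\|x^*\|$ is known, Step 2 may therefore be restricted to $\|x\|\le2\bar R$. The distance from the randomized iterates to the solution set then tends to zero almost surely, also for degenerate $A$.

## 5. Worst-Case Examples

In this section, a deterministic method receives $b$ and the block sizes, requests products adaptively, and returns a point $\hat x$. Its other computations are unrestricted. We first show that Theorem 1 needs randomization.

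**Example 1.** Let $r=1$, $n\ge5$ and $x=(\xi,y_1,y_2,z)$ with $z\in\mathbb R^{n-3}$. For a unit vector $f$, define $A$ and $b$ through (2) by

$$F(x)=\big(200(y_1-y_2)+1-\rho,\ \ (10-s)y_1-\xi,\ \ \xi-(10+s)y_2,\ \ (2-s)z-2ff^\top z\big).$$

Then $\|A\|$ is bounded by an absolute constant, and $(0,0,0,f)$ is a solution of norm one. Given a deterministic method using at most $n-5$ products, answer its requests as if $f$ were zero. Afterwards choose $f$ orthogonal to the $z$-parts of all requests and of $\hat x$, which makes the answers correct.

Put $\eta=\|F(\hat x)\|$. At $\hat x$ we have $\|z\|\le\eta$ and $|y_i|\le(\rho+\eta)/9$. If $|s|<1$, then $\rho=\|(y_1,y_2,z)\|$, so $\rho=O(\eta)$ and the first component of $F$ is $1+O(\eta)$. If $|s|=1$, that component is $1+301\rho/99+O(\eta)$. In both cases, $\eta$ is at least a positive absolute constant.

We now turn to the optimality of Theorem 2. We construct a linear system with $r$ parameters whose solutions cannot all be approximated with few products, and then embed it in (1).

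Fix a real $K\ge2$ and an integer $h\ge2$. Put $q=1-1/K$ and $m=9h^{r+1}$. Let $Z$ be the lower shift on $\mathbb R^h$, and let $\Delta(\sigma)=I-2q\sigma Z+q^2Z^2$. Then

$$\Delta(\sigma)^{-1}=\sum_{j=0}^{h-1}q^jU_j(\sigma)Z^j,\qquad U_j(\cos\theta)=\frac{\sin((j+1)\theta)}{\sin\theta}.$$

Define

$$\Sigma=\Big\{\cos\frac{l\pi}{h+1}:\ l\in\mathbb Z,\ \frac{h+1}6\le l\le\frac{5(h+1)}6\Big\}.$$

This set has between $h/2$ and $h$ elements. By the orthogonality of the discrete sine basis, the vectors $(U_j(\sigma))_{0\le j<h}$, $\sigma\in\Sigma$, are mutually orthogonal. Their norms are at least one. We have $|U_j|\le2$ on $\Sigma$ and $|U_j|\le j+1$ on $[-1,1]$. Hence $\|\Delta(\sigma)^{-1}\|$ is at most $2K$ on $\Sigma$, and at most $K^2$ on $[-1,1]$.

Fix a linear isometry $J:\mathbb R^{h^r}\to\mathbb R^m$, and let $e_1$ denote a first coordinate vector. For an $m\times m$ matrix $Q$ with $\|Q\|\le1$, consider the equations

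$$(I\otimes\Delta(s_i))w_i=K^{-1}w_{i-1}\otimes e_1\quad(1\le i\le r),\qquad (I-qQ)y=K^{-1}Jw_r, \tag{8}$$

where $w_0=1$ and $w_i\in\mathbb R^{h^i}$. Write them as $T(s)p=g$, with $p=(w_1,\dots,w_r,y)$ and $\|g\|=1/K$. The matrix $T(s)$ is block bidiagonal, and its subdiagonal blocks have norm $1/K$. Block substitution gives

$$\|T(s)^{-1}\|\le CK\quad(s\in\Sigma^r),\qquad \|T(s)^{-1}\|\le CK^{r+2}\quad(s\in[-1,1]^r). \tag{9}$$

Let $y(s)$ be the last block of $T(s)^{-1}g$, and put

$$\delta=\tfrac12h^{-r/2}K^{-r-2}q^{(r+9\cdot2^r)h}.$$

**Lemma 5.** *Up to $2h^{r+1}+2$ adaptive requests $z\mapsto(Qz,Q^\top z)$ can be answered consistently with a final matrix $Q$ that has the following properties. The matrix $\Pi=I-Q^\top Q$ is an orthogonal projection, it annihilates every requested vector, and $\|\Pi y(s^*)\|\ge\delta$ for some $s^*\in\Sigma^r$.*

**Proof.** Start with $Q=0$ and $W=\operatorname{range}J$. On a request $z$, add $z$ to $W$ and let $z_0=(I-Q^\top Q)z$. If $z_0\ne0$, choose a unit vector $f\perp W$, replace $Q$ by $Q'=Q+fz_0^\top/\|z_0\|$, and add $f$ to $W$. Answer with the updated matrix. There is room for all choices of $f$, since $h^r+4h^{r+1}+4\le m$.

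By induction, $W$ contains the ranges of $Q$ and $Q^\top$, and

$$Q'^\top Q'=Q^\top Q+z_0z_0^\top/\|z_0\|^2$$

is an orthogonal projection fixing all requests made so far. Earlier answers remain valid, because earlier requests are orthogonal to $z_0$ and $f$. Also $Q'f=0$, so $Q'^{\,j+1}=Q'Q^j$. The final $Q$ is therefore nilpotent, and it satisfies $\|Q\|\le1$ and $Q^\top J=0$.

Let $\nu\in[(h/2)^r,h^r]$ be the cardinality of $\Sigma^r$. By (8),

$$(I-qQ)y(s)=K^{-r-1}J\bigotimes_{i=1}^r\Delta(s_i)^{-1}e_1 .$$

The orthogonality noted above gives, for all real coefficients $\alpha_s$,

$$\Big\|\sum_{s\in\Sigma^r}\alpha_sy(s)\Big\|\ge\tfrac12K^{-r-1}q^{rh}\|\alpha\|. \tag{10}$$

In particular, $\mathcal Y=\operatorname{span}\{y(s):s\in\Sigma^r\}$ has dimension $\nu$.

Consider the Blaschke factor $X=(I-qQ^\top)^{-1}(Q^\top-qI)$. Its two factors commute, and

$$\|(I-qQ^\top)z\|^2-\|(Q^\top-qI)z\|^2=(1-q^2)(\|z\|^2-\|Q^\top z\|^2)\ge0 .$$

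Hence $\|X\|\le1$. Nilpotency gives $|\det X|=q^m$, so the $\nu$th smallest singular value of $X$ is at least $q^{m/\nu}$. Consequently some unit vector $y\in\mathcal Y$ has $\|Xy\|\ge q^{m/\nu}$.

Since $(I-qQ)y\in\operatorname{range}J$, we have $Q^\top y=qQ^\top Qy$. Thus $Xy=-q(I-qQ^\top)^{-1}\Pi y$, and

$$\|\Pi y\|\ge K^{-1}q^{m/\nu}\ge K^{-1}q^{9\cdot2^rh}.$$

On the other hand, (10) and the Cauchy–Schwarz inequality give

$$\|\Pi y\|\le2h^{r/2}K^{r+1}q^{-rh}\max_{s\in\Sigma^r}\|\Pi y(s)\|.$$

The two bounds prove the lemma. □

**Lemma 6.** *There is a constant $C_1\ge2$ with the following property. For every deterministic method using at most $h^{r+1}$ products, there is an equation (1) with $r$ cones and a solution $x^*$ such that*

$$\|A\|\le C_1,\qquad\|x^*\|\le C_1,\qquad\kappa(x^*)\le C_1K,\qquad\|F(\hat x)\|\ge\frac{\delta^2}{C_1K^{r+3}}.$$

**Proof.** *(a) Construction.* Put $\gamma=\delta^2/K$. With $Q,\Pi,s^*$ to be supplied by Lemma 5, define

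$$Dp=\Big(0,\dots,0,\ \frac{\gamma\,\Pi y}{\|\Pi y(s^*)\|^2}\Big),$$

so that $D$ is symmetric and $\|D\|\le1/K$. For $Y=(p,v,\zeta)$, where $v$ has the size of $p$ and $\zeta\in\mathbb R^r$, let

$$\Psi(s,Y)=\big(T(s)p-g,\ \ T(s)^\top v-Dp,\ \ (g^\top v-\gamma)e_1\big),\qquad e_1\in\mathbb R^r.$$

Split $Y$ into groups $Y_1,\dots,Y_r$. Group $i$ contains $\zeta_i$ and the $i$th blocks of $p$ and $v$. Group 1 also contains the last blocks of $p$ and $v$. Split $\Psi$ in the same way. Then

$$\Psi(s,Y)=\Psi(0,Y)+\sum_{l=1}^rs_l\Lambda_lY_l,$$

where the matrices $\Lambda_l$ have norm at most $2$ and do not involve $Q$ or $D$.

We use a linearization in a Newton basis, a standard device for matrix polynomials [20]. Let $\sigma_0=0,\sigma_1,\dots,\sigma_d$ be points of $[-1,1]$ that include $\Sigma\cup\{-1,1\}$. The large integer $d$ is chosen in part (e) and depends only on $r,K,h$. No constant below depends on $d$.

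Let block $i$ of $x$ be $(\xi_i,Y_i^0,\dots,Y_i^d)$. Define the corresponding components of $F(x)$ to be

$$4\zeta_i^0-\rho_i, \tag{11}$$

$$4Y_i^{j+1}+(\sigma_j-s_i)Y_i^j\qquad(0\le j<d), \tag{12}$$

$$\Big[\Psi(0,Y^0)+4\sum_{l=1}^r\Lambda_lY_l^1\Big]_i+(\sigma_d-s_i)Y_i^d. \tag{13}$$

By (2), the terms involving $\rho_i$ and $s_i$ are exactly $-|x|$. The other terms are affine in $x$, and they define $A$ and $b$, with $\|A\|\le C$. The block sizes and $b$ do not depend on $Q$ or $D$.

A product with $A$ or $A^\top$ requires the action of $Q$, $Q^\top$ and a multiple of $\Pi$ on at most two vectors. Submit these vectors as requests in Lemma 5, so that the terms involving $D$ vanish. When the method stops, also request the last block of the component $p^0$ of $\hat x$. This fixes $Q$ and $D$, makes all answers correct, and ensures that $Dp^0=0$ at $\hat x$.

*(b) Elimination.* Put $\pi_j(\sigma)=4^{-j}\prod_{l<j}(\sigma-\sigma_l)$, so that $|\pi_j|\le2^{-j}$ on $[-1,1]$. Let $s\in[-1,1]^r$, and suppose that the expressions (12), denoted by $R_i^j$, have total norm at most $\eta$. The errors $\epsilon_i^j=Y_i^j-\pi_j(s_i)Y_i^0$ satisfy

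$$\epsilon_i^0=0,\qquad4\epsilon_i^{j+1}=(s_i-\sigma_j)\epsilon_i^j+R_i^j .$$

Their total norm is therefore at most $\eta/2$, and

$$\|u_i\|\le2\|Y_i^0\|+\eta. \tag{14}$$

Since $4\pi_1(\sigma)=\sigma$, expression (13) differs by at most $C\eta$ from

$$\Psi_i(s,Y^0)-4\pi_{d+1}(s_i)Y_i^0. \tag{15}$$

Here $|4\pi_{d+1}(s_i)|\le2^{1-d}$, and $\pi_{d+1}$ vanishes on $\Sigma\cup\{-1,1\}$. From now on, write $Y^0=(p,v,\zeta)$.

*(c) A solution.* Take $p=T(s^*)^{-1}g$ and $v=T(s^*)^{-\top}Dp$. By (9), both have norm at most $C$. Also $g^\top v=p^\top Dp=\gamma$, so $\Psi(s^*,Y^0)=0$ for every $\zeta$.

Put $Y_i^j=\pi_j(s_i^*)Y_i^0$. Then $\|u_i\|=a_i(\zeta_i^2+\mu_i^2)^{1/2}$, where $a_i\in[1,2]$ and $\mu_i\in(0,C]$ do not depend on $\zeta$. Positivity of $\mu_i$ follows from $w_i\ne0$. Choose

$$\zeta_i=a_i\mu_i/\sqrt{16-a_i^2},\qquad\xi_i=s_i^*\|u_i\|.$$

The resulting point $x^*$ has $\rho_i=\|u_i\|=4\zeta_i$ and $s(x^*)=s^*$. All of (11)–(13) vanish, and $\|x^*\|\le C$.

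*(d) Its condition number.* Let $u\in\mathcal U$ and $\eta=\|M(s^*)u\|$. The components of $M(s^*)u$ are (11)–(13) at $s=s^*$, with $\rho_i$ and the constant terms omitted. Thus (11) gives $\|\zeta\|\le\eta/4$, while part (b) and (9) give

$$\|p\|\le CK\eta,\qquad\|v\|\le CK(\eta+\|p\|/K)\le CK\eta .$$

By (14), $\|u\|\le CK\eta$. Hence $\kappa(x^*)\le CK$.

*(e) The output.* Evaluate all quantities at $\hat x$, and put $\eta=\|F(\hat x)\|$. We may assume $\eta\le1$. Take $d$ so large that $2^{1-d}$ times the second bound in (9) is at most $1/2$. From (15) and $Dp=0$ we obtain

$$\|p\|\le CK^{r+2},\qquad\|v\|\le CK^{r+2}\eta .$$

If $|s_1|=1$, then $\pi_{d+1}(s_1)=0$. If $|s_1|<1$, then $\rho_1=\|u_1\|$, and (11) and (14) give $4|\zeta_1|\le2|\zeta_1|+CK^{r+2}$. In either case,

$$|4\pi_{d+1}(s_1)\zeta_1|\le C2^{-d}K^{r+2}\le\gamma/2,$$

provided that $d$ is large enough in terms of $r,K,h$. The component of (15) in the position of $\zeta_1$ now yields

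$$\gamma/2\le|g^\top v|+C\eta\le CK^{r+2}\eta .$$

Since $\gamma=\delta^2/K$, the lemma follows. □

**Theorem 3.** *For each $r\ge1$ there are positive constants $C_1,C_2,c_0$ with the following property. Let $\kappa\ge2C_1$ and $0<\varepsilon\le\kappa^{-3C_2}$. Consider all equations (1) with $r$ cones of arbitrary sizes, with $\|A\|\le C_1$, and with a solution $x^*$ satisfying $\kappa(x^*)\le\kappa$. Every deterministic method that guarantees $\|F(\hat x)\|\le\varepsilon L\|x^*\|$ on this class needs at least*

$$c_0\big(\kappa\log(1/\varepsilon)\big)^{r+1}$$

*products in the worst case.*

**Proof.** We have $K\ge2$, $q\ge e^{-2/K}$ and $h\le Ke^{h/K}$. Hence the instance in Lemma 6 satisfies

$$\frac{\|F(\hat x)\|}{L\|x^*\|}\ge C^{-1}K^{-3r-7}h^{-r}q^{2(r+9\cdot2^r)h}\ge K^{-C_2}e^{-C_2h/K}$$

for a suitable $C_2$. Choose

$$K=\kappa/C_1,\qquad h=\Big\lfloor\frac{K\log(1/\varepsilon)}{3C_2}\Big\rfloor .$$

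The assumptions give $K\ge2$ and $h\ge\lfloor K\log\kappa\rfloor\ge2$. The instance belongs to the stated class, and its relative residual is at least $\varepsilon^{2/3}>\varepsilon$. Thus $h^{r+1}$ products do not suffice. □

## 6. Conclusions

For a fixed number of cones, solvability alone allows a randomized matrix-free method to drive the residual of (1) to zero, with a number of products that is polylogarithmic in the dimension. Monotonicity, symmetry and uniqueness are not needed. For solutions of condition number at most $\kappa$, the deterministic complexity is $\Theta((\kappa\log(1/\varepsilon))^{r+1})$ in the range of Theorem 3, so each additional cone raises the exponent by one.

These results count products in exact arithmetic. Algorithm 1 stores a basis and solves a nonconvex reduced problem, so its iterations are more expensive than those of MSCG, and we have not tested it numerically. Two questions remain open here: (i) whether the exponent $2r$ in Theorem 1 can be reduced, and (ii) whether Theorem 3 extends to randomized methods.
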